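# A Waterbed Effect for the Harmonic-Balance Chattering Amplitude of Linear Dynamic Sliding Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a scalar integrator under first-order sliding mode control, with an actuator of unknown time constant $\tau$. We ask whether one dynamic sliding manifold can be at least as good as the static manifold for every $\tau$. In the harmonic balance setting the answer is no: every nontrivial linear, stable, minimum-phase manifold of any order increases the chattering amplitude of the state for some $\tau$. This holds for a class of actuators that includes delays and chains of two or more lags. For the critically damped second-order actuator we determine the trade-off. A fixed reduction on an interval of time constants, with an increase by at most a factor $1+\varepsilon$ elsewhere, requires an equivalent-control gain of order $\varepsilon^{-p}$, where $p=\arctan(5/2)/\arctan(2/5)\approx3.128$. This order is attained. For the same actuator and manifolds close to the static one in the $H_\infty$ norm, we also prove the increase for exact periodic solutions.

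## I. Introduction

Sliding mode control rejects matched disturbances, but neglected actuator dynamics turn the ideal sliding motion into an oscillation known as chattering. Its amplitude is commonly predicted by harmonic balance (HB) [1], while Tsypkin's method gives exact periodic solutions [2]. Linear compensators for relay and sliding mode loops are designed in [3], [4].

Dynamic sliding manifolds (DSMs) originate in frequency shaping [5]. Nöther, Watermann and Reger [6] use a first-order DSM for an integrator with a second-order actuator of unknown time constant $\tau$. They show that, in a limit of the design parameters, its HB amplitudes are below those of the static sliding manifold (SSM). For the state amplitude, this limit is not uniform in $\tau$.

Rankings of controllers are known to depend on $\tau$. In [7], super-twisting control is found to chatter less than relay control for fast actuators and more for slow ones. Critical time constants for Lipschitz continuous controllers are computed in [8]. These works compare individual controllers. They leave open whether a crossover can be removed by a better design of higher order.

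In this study, we show that for linear DSMs it cannot. Theorem 1 proves this for the HB amplitude of the state, for all orders and a class of actuators. For the actuator of [6], Theorem 2 gives the sharp order of the gain needed to keep the increase small. For that actuator and DSMs near the SSM, Theorem 3 removes the HB approximation. The effect resembles the sensitivity waterbed of linear control [9], and the use of omitted values of a transfer function goes back to gain margin optimization [10].

Section II states the problem and Section III treats the SSM. Section IV contains the main results. Section V revisits the design of [6], and Section VI concludes.

## II. Problem Statement

Consider the plant $\dot x=u$ with actuator $u=A(\tau s)u_{\rm a}$, where $\tau>0$ is unknown. The actuator of [6] is

$$A(s)=\frac1{(s+1)^2}.\tag{1}$$

Theorem 1 needs only the following assumption, which also holds for a delay and for any chain of at least two first-order lags.

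**Assumption 1.** $A$ is stable with a continuous frequency response, $A(0)=1$, and $|A(iw)|/w$ is strictly decreasing for $w>0$. For some $w_0>0$, the phase lag of $A(iw)$ lies in $(0,\pi/2)$ for $0<w<w_0$ and equals $\pi/2$ at $w_0$.

A DSM with state $z\in\mathbb R^n$ and its control law are

$$\dot z=Fz+gx,\qquad \sigma=h^\top z+x,\qquad u_{\rm a}=-K\operatorname{sign}\sigma-h^\top(Fz+gx).$$

As in the proofs of [6], the coefficient of $x$ in $\sigma$ is one, so all designs have the same relay gain $K>0$. Put

$$H(s)=h^\top(sI-F)^{-1}g,\qquad C=1+H,\qquad U=1/C,\qquad q=1/A-1 .$$

We call the DSM *admissible* if $F$ and the sliding dynamics $F-gh^\top$ are Hurwitz, and *nontrivial* if $H\not\equiv0$. The SSM is the case $H\equiv 0$. The closed loop reads

$$s\big(q(\tau s)+C(s)\big)x=-K\operatorname{sign}\sigma,\qquad\sigma=C(s)x.\tag{2}$$

Replace the sign by its describing function $4/(\pi\hat\sigma)$. With $w=\omega\tau$ and $\kappa=4K/(\pi\omega\hat\sigma)$, an *HB solution* is a pair $\omega,\kappa>0$ such that

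$$-q(iw)\,U(i\omega)=1-i\kappa .\tag{3}$$

Its state amplitude is

$$\hat x=\frac{4K\tau}{\pi}\,\frac{|U(i\omega)|}{\kappa w}.\tag{4}$$

Let $\rho(\tau)$ be the supremum of $\hat x$ over all HB solutions, divided by the same quantity $\hat x_{\rm S}$ for the SSM. We ask whether a nontrivial DSM can achieve $\rho\le1$ for all $\tau$, and what it costs to come close. The cost is the gain from $x$ to the equivalent control,

$$\Gamma=\sup_{\omega>0}|\omega H(i\omega)| .$$

## III. Chattering Analysis for a Static Sliding Manifold

Write $1/A(iw)=R(w)+iI(w)$ and $I_0=I(w_0)$. For $U=1$, (3) says $R=0$ and $\kappa=I$. Assumption 1 gives

$$\hat x_{\rm S}=\frac{4K\tau}{\pi w_0I_0},\qquad 0<wI(w)<w_0I_0\quad(0<w<w_0).\tag{5}$$

For (1) we have $w_0=1$, $I_0=2$ and $\hat x_{\rm S}=2K\tau/\pi$, as in [6].

Theorem 3 requires the exact limit cycle for (1), which we compute following [2]. All sums run over odd $k\ge1$. Put $D_k=(1+ikw)^2$ and $\eta_k=H(ik\omega)$. If $\operatorname{sign}\sigma$ in (2) is replaced by $\operatorname{sign}\sin\omega t$, the half-wave symmetric response is $(x,\sigma)=\frac{4K\tau}{\pi w}(X(\omega t),S(\omega t))$, where

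$$X(\vartheta)=\operatorname{Re}\sum_k\frac{e^{ik\vartheta}}{k^2(D_k+\eta_k)},\qquad S(\vartheta)=\operatorname{Re}\sum_k\frac{(1+\eta_k)e^{ik\vartheta}}{k^2(D_k+\eta_k)}.\tag{6}$$

This response solves (2) if $S(0)=0$ and $S>0$ on $(0,\pi)$.

Let $\eta=0$ and $y=\pi/(2w)$. The symmetric response of $1/(s+a)$ to a unit square wave of half-period $2y$ equals $-\tanh(ay)/a$ at an upward switching. Partial fractions therefore give $\frac4{\pi w}S(0)=y(1+\operatorname{sech}^2y)-2\tanh y$. This vanishes exactly at the zeros of

$$\psi(y)=\frac{2\sinh2y}{3+\cosh2y}-y,\qquad \psi'(y)=-\frac{(\cosh2y-1)(\cosh2y-5)}{(3+\cosh2y)^2}.$$

Hence there is one positive zero, and $\psi(1.605)>0>\psi(1.607)$. The corresponding $w_*$ lies in $(0.977,0.979)$.

At $w_*$ put $P_k=1/(k^2D_k)$ and $P_1=|P_1|e^{-i\varphi}$. Using $|P_k|\le1.048k^{-4}$ for the sums, we obtain

$$0.510<|P_1|<0.512,\quad 0<\tfrac\pi2-\varphi<0.024,\quad\sum_{k\ge3}|P_k|<0.0154,\quad\sum_{k\ge3}k|P_k|<0.055 .\tag{7}$$

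The function $S-|P_1|\sin\varphi\sin\vartheta$ vanishes at $0$ and $\pi$, and its derivative has modulus below $0.07$. Thus

$$S(\vartheta)\ge0.39\sin\vartheta\qquad(0\le\vartheta\le\pi).\tag{8}$$

So the SSM has exactly one half-wave symmetric cycle with two switchings per period. We denote its amplitude by $a_*K\tau$; numerically $a_*\approx0.66$. Let $\vartheta_*\in(0,\pi)$ be a maximum point of $X$. Then $X'(\vartheta_*)=0$ and (7) give $|\vartheta_*-\varphi|<0.11$.

## IV. Dynamic Sliding Manifold

### A. Stability Constraints

For an admissible DSM, $C$ and $U$ are analytic and nonzero on the closed right half-plane, including $\infty$, where they equal one. They are positive on $[0,\infty]$. Let $Q$ be the open first quadrant, with $\infty\in\partial Q$.

**Lemma 1.** *For a nontrivial admissible DSM:*

*(a) The largest real value of $U$ on the closed right half-plane is attained at some $i\omega$ with $\omega\in[0,\infty]$.*

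*(b) A connected unbounded set that is disjoint from $U(\partial Q)$ is disjoint from $U(Q)$.*

*Proof.* The largest real value exists by compactness. Since $U$ is an open map, it is not attained in the interior, and conjugate symmetry gives (a). For (b), the set $U(Q)$ is bounded and open, with boundary contained in $U(\partial Q)$. A connected unbounded set that meets it must meet its boundary. ∎

### B. Chattering Analysis

Because $\tau$ is arbitrary, $w$ and $\omega$ in (3) can be chosen independently. A bound on $\rho$ for all $\tau$ therefore excludes the Nyquist curve of $U$ from a fixed region.

**Theorem 1.** *Under Assumption 1, every nontrivial admissible DSM of any order has $\rho(\tau)>1$ for some $\tau>0$.*

*Proof.* Suppose that $\rho\le1$ for all $\tau$. With $U(i\omega)=U_1+iU_2$, equation (3) becomes

$$(1-R)U_1+IU_2=1,\qquad\kappa=IU_1-(1-R)U_2.\tag{9}$$

We first show that $U\le1$ on $[0,\infty)$. Otherwise Lemma 1(a) gives a real $c>1$ and positive frequencies at which $U(i\omega)$ is arbitrarily close to $c$. The left side of the first equation in (9) is $0$ at $w=0$ and close to $c$ at $w_0$. So this equation has a root, which lies in a fixed compact subinterval of $(0,w_0)$. On that subinterval $\kappa w/|U|\to wI(w)$ uniformly as $U\to c$. By (4) and (5), we obtain an HB solution with $\hat x>\hat x_{\rm S}$ at $\tau=w/\omega$, a contradiction.

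Next choose $\lambda>0$ with $\lambda\max_{[0,w_0]}|q(iw)|<1$, and define

$$\mathcal B_1=\Big\{\frac{1-i\kappa}{1-iI_0}:0<\kappa<I_0\Big\},\qquad\mathcal B_2=\Big\{\frac{1-i\lambda I(w)}{-q(iw)}:0<w\le w_0\Big\}.$$

Both sets lie in the open upper half-plane, since their imaginary parts have the signs of $I_0-\kappa$ and $I(1-\lambda(1-R))$. They meet at $w=w_0$, because $|q(iw_0)|>1$ forces $\lambda<1$. Since $q(0)=0$, their union is connected and unbounded.

If $U(i\omega)$ belonged to $\mathcal B_1$ or to $\mathcal B_2$, there would be an HB solution with

$$\frac{\hat x}{\hat x_{\rm S}}=\frac{\sqrt{1+\kappa^{-2}}}{\sqrt{1+I_0^{-2}}}>1\qquad\text{or}\qquad\frac{\hat x}{\hat x_{\rm S}}\ge\frac{w_0I_0}{\lambda|q(iw)|\,wI(w)}>1,$$

respectively. Hence $U(Q)$ is disjoint from $\mathcal B_1\cup\mathcal B_2$ by Lemma 1(b).

Finally, near $\infty$ we can write $1-U=a\zeta^j$ with $j\ge1$ and an invertible local coordinate $\zeta=1/s+O(s^{-2})$. The first step shows that $a>0$. The set $1-\mathcal B_1$ is a segment that starts at $0$ and has argument $-\psi_0$, where $\psi_0=\arctan(1/I_0)\in(0,\pi/2)$. Take $\zeta$ small with argument $-\psi_0/j$. Then $s\in Q$ and $U(s)\in\mathcal B_1$, a contradiction. ∎

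### C. Gain of the Equivalent Control

From now on the actuator is (1), so $1-R=w^2$ and $I=2w$. Let $\Omega$ be the set of points

$$V=V_1+iV_2=\frac{1-i\kappa}{w^2-2iw}=\frac{(w+2\kappa)+i(2-\kappa w)}{w(w^2+4)},\qquad w,\kappa>0.\tag{10}$$

For $V_1>0$, the equation $w^2V_1+2wV_2=1$ has a unique positive root, and this root is simple. By (9), $\Omega$ is therefore open and $(w,\kappa)$ are smooth coordinates on it.

An HB solution of frequency $\omega$ exists for some $\tau$ exactly when $V=U(i\omega)\in\Omega$. In that case $\tau=w(V)/\omega$, and $\hat x/\hat x_{\rm S}$ equals

$$r(V)=\frac{2|V|}{\kappa w}=\frac{2\sqrt{1+\kappa^{-2}}}{w^2\sqrt{w^2+4}}.\tag{11}$$

Every real $c>0$ lies in $\Omega$, with $r(c)=c$. Put

$$\theta=\arctan\tfrac25,\qquad\beta=\frac{2\theta}\pi,\qquad p=\frac1\beta-1\approx3.128 .$$

**Lemma 2.** *If $0<\varepsilon\le0.1$, $V\in\Omega$ and $r(V)\le1+\varepsilon$, then $w>0.9$ and $V_1+\frac52V_2\le1+4\varepsilon$.*

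*Proof.* For $w\le0.9$, (11) gives $r>1.12$, so $w>0.9$. By (10),

$$V_1+\tfrac52V_2-1=\frac{N(w,\kappa)}{2w(w^2+4)},\qquad N=2(5-3w-w^3)-\kappa(5w-4).$$

Suppose first that $r\le1$. Then $2V_1\le\kappa w$, that is, $\kappa(w^4+4w^2-4)\ge2w$. Hence

$$\begin{aligned}\tfrac12(w^4+4w^2-4)N&\le(5-3w-w^3)(w^4+4w^2-4)-w(5w-4)\\&=-(w-1)^2(w^5+2w^4+10w^3+13w^2+24w+20),\end{aligned}$$

and $N\le0$.

In general, put $w'=w\sqrt{1+\varepsilon}$. The point $(w',\kappa)$ has $r\le1$, so $N(w',\kappa)\le0$. If $N(w,\kappa)>0$, then $w<1.2$ and $\kappa<6.3$. Thus $w'-w\le0.6\varepsilon$, and $|\partial_wN|<48$ on $[w,w']$. This gives $N(w,\kappa)\le29\varepsilon$, while $2w(w^2+4)>8$. ∎

**Lemma 3.** *Let a nontrivial admissible DSM satisfy $\rho\le1+\varepsilon$ for all $\tau$, where $\varepsilon>0$. Put $W=1+5\varepsilon-U$.*

*(a) $W$ omits $(-\infty,0]$ on the closed right half-plane. Moreover, $r(U(s))\le1+\varepsilon$ whenever $s\in\overline Q$ and $U(s)\in\Omega$.*

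*(b) If $\varepsilon\le0.1$, then $s^\beta W(s)$ is nondecreasing for $s>0$.*

*Proof.* (a) By Lemma 1(a), the identity $r(c)=c$ and continuity at $\omega=0$, all real values of $U$ are at most $1+\varepsilon$. This proves the first claim. The set $\{V\in\Omega:r>1+\varepsilon\}$ is connected, because $r$ decreases in both coordinates. It is also unbounded and disjoint from $U(\partial Q)$. Lemma 1(b) gives the second claim.

(b) Let $\mathcal D=\{s\in Q:U(s)\in\Omega,\ \operatorname{Im}U(s)>0\}$. On $\mathcal D$, part (a) and Lemma 2 give $\operatorname{Re}W+\frac52\operatorname{Im}W>0$ and $\operatorname{Im}W<0$. Hence $-\theta<\arg W<0$ there.

On $\mathcal D$ we also have

$$w>0.9,\qquad \frac{2|U|}{1+\varepsilon}\le\kappa w<2,\qquad |U|^2w^2(w^2+4)=1+\kappa^2 .$$

Since $|U|$ is bounded away from zero, $(w,\kappa)$ stays in a compact subset of $(0,\infty)^2$. Therefore $U(\partial\mathcal D)\subset\Omega$. At boundary points off the imaginary axis, $U$ must then be real, so $\arg W=0$.

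Consequently the bounded harmonic function $\arg W+\beta\arg s$ is nonnegative on $\partial\mathcal D\setminus\{0,\infty\}$. The maximum principle for bounded harmonic functions allows finitely many exceptional boundary points, so the function is nonnegative on $\mathcal D$.

If $s>0$ and $W'(s)<0$, then $s+it\in\mathcal D$ for small $t>0$. Dividing the inequality by $t$ and letting $t\to0$ yields $W'(s)/W(s)+\beta/s\ge0$. The same inequality is trivial if $W'(s)\ge0$. ∎

**Theorem 2.** *Consider the actuator (1), and fix $0<\gamma<1$ and $0<\tau_1<\tau_2\le\infty$. Let $\Gamma_{\min}(\varepsilon)$ be the infimum of $\Gamma$ over admissible DSMs of all orders such that*

$$\rho(\tau)\le\gamma\quad(\tau_1<\tau<\tau_2),\qquad\rho(\tau)\le1+\varepsilon\quad(\tau>0).\tag{12}$$

*There are $M_1,M_2>0$, depending only on $\gamma,\tau_1,\tau_2$, such that for all sufficiently small $\varepsilon>0$,*

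$$M_1\varepsilon^{-p}\le\Gamma_{\min}(\varepsilon)\le M_2\varepsilon^{-p}.$$

*The upper bound is achieved by DSMs that also meet the Hurwitz constraint of [6] for every $\tau$: the function $q(\tau s)+C(s)$ has no zero with $\operatorname{Re}s\ge0$.*

*Proof.* **Lower bound.** Let a DSM satisfy (12); it is then nontrivial. For $s>0$, the maximum modulus principle gives $1-U(s)\le|H(s)|\le\Gamma/s$. Applying Lemma 3(b) between $1$ and $\max(1,\Gamma/\varepsilon)$ yields

$$W(1)\le6\varepsilon\max(1,\Gamma/\varepsilon)^\beta.\tag{13}$$

Fix a compact interval $J\subset(1/\tau_2,1/\tau_1)$ of positive length. At $V=1$ we have $w=r=1$. So there is $\alpha>0$, independent of the DSM, such that $|U(i\omega)-1|<\alpha$ with $\omega\in J$ would give an HB solution with $\tau\in(\tau_1,\tau_2)$ and $r>\gamma$. Hence $|W(i\omega)|\ge\alpha/2$ on $J$ once $\varepsilon\le\alpha/10$.

We now use Kolmogorov's device of taking a fractional power [11]. By Lemma 3(a), $W^{1/4}$ is bounded and analytic on the right half-plane, with argument in $(-\pi/4,\pi/4)$. Poisson's formula gives

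$$W(1)^{1/4}=\frac1\pi\int_{\mathbb R}\frac{\operatorname{Re}W(i\omega)^{1/4}}{1+\omega^2}\,d\omega\ge\frac{(\alpha/2)^{1/4}}{\sqrt2\,\pi}\int_J\frac{d\omega}{1+\omega^2}.$$

Thus $W(1)$ is bounded below by a positive constant. For small $\varepsilon$, (13) gives $\Gamma\ge M_1\varepsilon^{1-1/\beta}$.

**Upper bound.** Consider the compact convex set

$$\mathcal T=\{\xi-i\upsilon:\ 0\le\upsilon\le\tfrac25,\ \ 1+\tfrac52\upsilon\le\xi\le2/\gamma\}.$$

We claim that $1/c\in\Omega$ and $r(1/c)\le1$ for $c=\xi-i\upsilon\in\mathcal T$. Since $\operatorname{Re}(1/c)>0$, (9) has a solution with $w>0$ and $\kappa\in\mathbb R$. It satisfies

$$w^2=\xi-\kappa\upsilon,\qquad2w=\upsilon+\kappa\xi .$$

If $\kappa\le0$, these equations give both $w\ge1$ and $w\le1/5$. Hence $\kappa>0$, $w\le\sqrt\xi$ and $\kappa\le2/\sqrt\xi$. It follows that

$$\frac1r\ge\frac{\kappa w\xi}2=w^2-\frac{w\upsilon}2\ge\xi-\upsilon\Big(\frac2{\sqrt\xi}+\frac{\sqrt\xi}2\Big)\ge1 .$$

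The last step holds because the bracket is at most $5/2$ for $1\le\xi\le16$ and at most $\sqrt\xi$ for $\xi\ge16$. This proves the claim. On a compact convex neighborhood of $\mathcal T$, the function $r(1/c)$ is therefore Lipschitz with some constant $L$, and $w(1/c)$ is bounded by some $\bar w$.

Define

$$H_0(s)=\log\big(1+a(1+s/\nu)^{-\beta}\big),\qquad a=e^{2/\gamma-1}-1 .$$

For $\omega\ge0$, the number $\zeta=a(1+i\omega/\nu)^{-\beta}$ has modulus at most $a$ and argument in $[-\theta,0]$. The formula $\log(1+\zeta)=\int_0^1(\zeta^{-1}+t)^{-1}dt$ gives

$$\arg H_0(i\omega)\in[-\theta,0],\qquad|H_0(i\omega)|\le a(\nu/\omega)^\beta.\tag{14}$$

Also $|\operatorname{Im}H_0|\le\theta<2/5$ and $\operatorname{Re}H_0\le2/\gamma-1$. Hence $1+H_0(i\omega)\in\mathcal T$. At $\omega=0$ the associated value of $r$ is $\gamma/2$. Fix $\nu$ so large that this value is at most $3\gamma/4$ for $\omega\le\bar w/\tau_1$.

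Let $\varepsilon$ be small, and let $H$ be real rational, stable and strictly proper with $\|H-H_0\|_\infty\le\varepsilon/L$. Then $\operatorname{Re}C>0$ on the imaginary axis, and hence on the right half-plane. A minimal realization of $H$ is thus admissible. All HB solutions have $r\le1+\varepsilon$. Those with $\tau>\tau_1$ have $\omega\le\bar w/\tau_1$, and so $r\le3\gamma/4+\varepsilon\le\gamma$. This is (12).

To obtain such an $H$ with small gain, put $H_b=H_0\,b/(s+b)$. By (14),

$$\|H_b-H_0\|_\infty\le a(\nu/b)^\beta,\qquad\|sH_b\|_\infty\le a\nu^\beta b^{1-\beta}.$$

Choose $b$ so that the first bound equals $\varepsilon/(2L)$. The second is then a constant times $\varepsilon^{-p}$.

The function $(1+s)H_b$ is analytic on the right half-plane, continuous on its closure including $\infty$, and real for real $s$. By Fejér's theorem, it is uniformly within $\varepsilon/(2L)$ of $\Pi(\frac{1-s}{1+s})$ for some real polynomial $\Pi$. Then $H=\Pi(\frac{1-s}{1+s})/(1+s)$ satisfies $\|H-H_0\|_\infty\le\varepsilon/L$ and $\Gamma\le M_2\varepsilon^{-p}$.

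It remains to check the Hurwitz constraint. A zero of $q(\tau s)+C(s)$ on the imaginary axis would require $\kappa=0$ or $C(0)=0$, and both are excluded. So the number of zeros in the right half-plane does not depend on $\tau$. As $\tau\to0$,

$$\frac{q(\tau s)+C(s)}{(1+\tau s)^2}=1+\frac{H(s)}{(1+\tau s)^2}\to C(s)$$

uniformly on the right half-plane. Hence this number is zero. ∎

**Remark 1.** The obstruction concerns the state only. By (10), the ratio $\hat\sigma/\hat\sigma_{\rm S}=2/(\kappa w)$ is below one exactly when $\operatorname{Im}U(i\omega)<0$. A first-order phase-lead DSM, as in [6], therefore reduces $\hat\sigma$ for every $\tau$.

**Remark 2.** If $m=\sup_\tau\rho(\tau)$ is finite, it does not change when HB solutions that fail Loeb's stability test are discarded. The test [12] requires

$$\frac d{d\omega}\operatorname{Im}\big[i\omega\big(1+q(i\omega\tau)U(i\omega)\big)\big]=-2\omega(wU_1+U_2)\Big(\tau-\frac{d}{d\omega}w(U(i\omega))\Big)<0,$$

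where $wU_1+U_2>0$ by (10). If $m=U(0)$, the solutions with $\omega\to0$ approach $m$, and they pass because $\tau\to\infty$.

Otherwise $m>1$ is attained at some $\omega\in(0,\infty)$, since (11) confines a maximizing sequence to a compact subset of $\Omega$. Lemma 3(a) with $\varepsilon=m-1$ then forces $U'(i\omega)=-t\nabla r$ with $t\ge0$, where the gradient is written as a complex number. The derivative of $w$ along $-i\nabla r$ equals $-1/4$ at $V=1$. It never vanishes on the connected set $\Omega$, because $\partial_\kappa r\ne0$. Hence $\frac{d}{d\omega}w(U(i\omega))\le0$, and the test is passed.

### D. Exact Periodic Solutions

Near the SSM, the predicted increase can be smaller than the error of the HB method itself. We now show that an increase occurs nonetheless. Write $d_\pm=\max(\pm d,0)$.

**Theorem 3.** *For the actuator (1), there are constants $\delta,M>0$ and $\beta_*\in(0,1)$, independent of the order of the DSM, with the following property. Let a DSM be admissible with $0<\|H\|_\infty\le\delta$. For each $\omega>0$ there is a time constant $\tau(\omega)$ for which (2) has a periodic solution of frequency $\omega$, such that the relative excess*

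$$d(\omega)=\frac{\max_t|x(t)|}{a_*K\tau(\omega)}-1$$

*over the exact SSM amplitude satisfies*

$$\int_0^\infty d_+(\omega)\,\omega^{\beta_*-1}d\omega\ \ge\ \big(1-M\|H\|_\infty\big)\int_0^\infty d_-(\omega)\,\omega^{\beta_*-1}d\omega .\tag{15}$$

*The left side is strictly positive. In particular, for some $\tau$ the DSM has an exact periodic solution of larger amplitude than the SSM cycle.*

*Proof.* Below, $M$ denotes absolute constants that may change from line to line.

**Periodic solutions.** Regard $\eta=(\eta_k)$ in (6) as a free parameter in $\ell^\infty$. At $(w_*,0)$ we have $\partial_wP_k=-2ikP_k/(1+ikw)$, so $|\partial_wP_k|\le2|P_k|/w$. The first term of $\partial_wS(0)$ is

$$\frac{2w(w^2-3)}{(1+w^2)^3}\in[-0.536,-0.532],$$

and by (7) the remaining terms total at most $0.032$ in modulus.

The implicit function theorem therefore solves $S(0)=0$ for $w=w(\eta)$ when $\|\eta\|_\infty$ is small. The function $S$ depends continuously on $(w,\eta)$ in the $C^1$ norm and vanishes at $0$ and $\pi$. By (8), it remains positive on $(0,\pi)$. Taking $\eta_k=H(ik\omega)$ and $\tau(\omega)=w(\eta)/\omega$ gives the periodic solutions. The function $d$ is continuous, and $|d|\le M\min(\|H\|_\infty,\Gamma/\omega)$. So the integrals in (15) converge for any $\beta_*\in(0,1)$.

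**Linearization.** Put $E=\sum_kk^{-4}|\eta_k|^2$. The $k$th terms in (6) depend only on $(w,\eta_k)$, with first and second derivatives $O(k^{-4})$. By Cauchy–Schwarz, $|w(\eta)-w_*|\le M\sqrt E$.

The amplitude is at least the value of $x$ at the phase $\vartheta_*$. Expanding $X(\vartheta_*)/w$ and eliminating $w-w_*$ by means of $S(0)=0$ gives

$$d\ge\ell-ME,\qquad \ell=-\frac{\operatorname{Re}\sum_kc_k\eta_k}{X(\vartheta_*)},\qquad c_k=\frac{e^{ik\vartheta_*}+\mu(D_k-1)}{k^2D_k^2},\tag{16}$$

where all coefficients are evaluated at $(w_*,0)$ and

$$\mu=\frac{(\partial_wX-X/w)(\vartheta_*)}{\partial_wS(0)}.$$

The first term in the numerator of $\mu$ is

$$|P_1|\operatorname{Re}\Big[e^{i(\vartheta_*-\varphi)}\Big(\frac{-2i}{1+iw}-\frac1w\Big)\Big]\in[-1.09,-0.96],$$

and the others total at most $0.048$ in modulus. Hence $1.6\le\mu\le2.3$. Evaluating $c_1=\mu(P_1-P_1^2)+e^{i\vartheta_*}P_1^2$ for $0.977<w_*<0.979$ shows that $ic_1$ is within $0.05$ of $0.26+(0.50+0.27i)\mu$. Also $|c_k|\le3|P_k|$ for $k\ge3$. Therefore

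$$|c_1|>1,\qquad\chi:=\arg(ic_1)\in(0.3,0.5),\qquad\sum_{k\ge3}|c_k|<0.05 .\tag{17}$$

**A conservation law.** For stable strictly proper $f$ and $0<b<1$, rotating the contour gives

$$\int_0^\infty f(ik\omega)\,\omega^{b-1}d\omega=k^{-b}e^{-i\pi b/2}\int_0^\infty f(s)s^{b-1}ds .\tag{18}$$

By (17), the function $\operatorname{Re}\big(e^{-i\pi b/2}\sum_kc_kk^{-b}\big)$ is within $0.05$ of $|c_1|\sin(\chi-\pi b/2)$. So it has a zero $b=\beta_*$ with $|\chi-\pi\beta_*/2|<0.06$. From here on, integrals without limits and the norm $\|\cdot\|_2$ refer to the measure $\omega^{\beta_*-1}d\omega$ on $(0,\infty)$. Since $H$ is real on the real axis, (18) gives

$$\int\ell=0.\tag{19}$$

**The remainder.** Applying (18) to $H^2$ gives $\int H(i\omega)^2=e^{-i\pi\beta_*/2}Z$ with $0\le Z\le\|H\|_2^2$. Since $2\chi-\pi\beta_*/2\in(0.24,0.56)$,

$$\|\operatorname{Re}(c_1H)\|_2^2=\tfrac12|c_1|^2\Big(\|H\|_2^2-Z\cos\big(2\chi-\tfrac{\pi\beta_*}2\big)\Big)\ge\sin^2(0.12)\,\|H\|_2^2 .$$

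The dilations $\omega\mapsto k\omega$ do not increase the norm, so (17) yields

$$\Big\|\operatorname{Re}\sum_kc_k\eta_k\Big\|_2\ge(\sin0.12-0.05)\|H\|_2\ge0.06\,\|H\|_2 .$$

In particular $\ell\not\equiv0$. By (19), $\Lambda:=\int\ell_+=\int\ell_->0$. Since $|\ell|\le M\|H\|_\infty$, we also obtain

$$\int E\le M\|H\|_2^2\le M\int\ell^2\le M\|H\|_\infty\Lambda .$$

Now (16) gives $\int d_+\ge(1-M\|H\|_\infty)\Lambda$ and $\int d_-\le(1+M\|H\|_\infty)\Lambda$. Both claims follow for small $\delta$. ∎

## V. Example

The design simulated in [6] has $F=-40$, $g=39.6$ and $h=-1$, so $C(s)=(s+0.4)/(s+40)$. Equation (3) reduces to

$$w^4+(16\tau^2-79.2\tau-1)w^2-0.16\tau^2=0,\qquad\kappa w=(2+40\tau)w^2-0.4\tau .$$

Inserting the unique positive root into (11) gives the following values.

| $\tau$ (s) | 0.01 | 0.1 | 1 | 5 | 6 | 10 | $\to\infty$ |
|---|---|---|---|---|---|---|---|
| $\rho(\tau)$ | 0.49 | 0.064 | 0.0038 | 0.89 | 17 | 50 | 100 |

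The first two entries agree with the reductions reported in [6]. The benefit ends abruptly just above $\tau=5$ s, and the ratio then tends to $U(0)=100$.

By Theorem 1, no nontrivial admissible design of any order avoids an increase altogether. By Theorem 2 with $\tau_2=\infty$, a DSM of higher order can halve the HB amplitude for all $\tau>0.01$ s, with an arbitrarily small increase for faster actuators. Up to fixed factors, each further decade of tolerance multiplies the necessary gain by $10^p\approx1340$.

## VI. Conclusion

For the integrator with an actuator satisfying Assumption 1, no nontrivial admissible DSM has an HB state amplitude at most that of the SSM for all time constants. A guaranteed reduction therefore needs prior information on $\tau$. For the critically damped second-order actuator, the increase can be limited to a factor $1+\varepsilon$ at a gain of sharp order $\varepsilon^{-p}$.

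The exact result covers this actuator and DSMs near the SSM, and it does not assert orbital stability. Whether the increase occurs in the exact dynamics for every DSM remains open, as does the smallest order that achieves (12).
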